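# A short proof of the convergence rates of the modified forward reflected backward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the $O(1/n)$ rate of Guan and Song's splitting algorithm for convex composite minimization in a Banach space. As in their proof, the duality mapping is strongly monotone and cocoercive, the iterates are bounded, and the stepsizes are bounded away from zero. A single bound on the difference of the two parameters replaces their remaining stepsize conditions. The proof consists of one inequality and one weighted sum. We also recover their other rate estimates, and we show by examples that two of their statements need hypotheses which are used but not stated.

**Keywords:** convergence rate; forward-backward splitting; Bregman distance; Banach spaces

**Mathematics Subject Classification:** 65K05, 90C25

## 1. Introduction

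Throughout, $X$ is a real Banach space that is reflexive, smooth and strictly convex, and $J:X\to X^*$ is its duality mapping. We study the problem

$$\min_{x\in X}\Phi(x):=f(x)+g(x) \tag{1.1}$$

under these standing assumptions:

- $f:X\to(-\infty,+\infty]$ is a proper lower semicontinuous convex function.
- $g:X\to\mathbb R$ is convex and has an $L$-Lipschitz Gâteaux gradient, where $L>0$.
- $\Phi$ attains its minimum $\Phi^*$. The set of minimizers is $\mathrm{Sol}(P)$.

Bredies [1] extended forward-backward splitting for (1.1) to Banach spaces. In Hilbert spaces, Malitsky and Tam [2] corrected the forward step by a difference of two gradients. In 2023, Guan and Song [3] proposed an implicit Banach space variant,

$$J(x_n)-t_n\nabla g(x_n)-\lambda_n\big(\nabla g(x_{n+1})-\nabla g(x_n)\big)\in J(x_{n+1})+t_n\partial f(x_{n+1}). \tag{1.2}$$

Their main result is the rate $\Phi(x_n)-\Phi^*=O(1/n)$ for $\inf_n t_n>0$, in spaces where, for some $c>0$ and all $x,y\in X$,

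$$\langle J(x)-J(y),x-y\rangle\ge c\|x-y\|^2, \tag{A}$$

$$\langle J(x)-J(y),x-y\rangle\ge c\|J(x)-J(y)\|^2. \tag{B}$$

It is stated for bounded iterates with $t_n+2\lambda_n\le 2c/L$ in [3, Proposition 3.2], and for $\sup_n L|t_n-\lambda_n|<c$ in [3, Proposition 3.7]. Each proof combines a descent estimate with a subgradient estimate, and then quotes a lemma on nonlinear recursions.

Both statements need a correction. The first fails at the corner $(t_n,\lambda_n)=(2c/L,0)$, where its proof divides by zero. The second fails without boundedness of the iterates, which its proof uses. Section 4 gives the counterexamples. With only these two corrections, we prove both statements at once, under the condition $\sup_nL|t_n-\lambda_n|<2c$. The whole argument is contained in Propositions 3.1 and 3.2 below. It uses no separate descent estimate, no bound on a subgradient and no nonlinear recursion. Propositions 3.3 and 3.4 give the remaining rates of [3].

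The ingredients of the main proof are known. Zhou, Liang and Shen [4] viewed a proximal gradient step as a Bregman proximal point step, and Proposition 3.1 is the three-point inequality of Chen and Teboulle [5] in this form. Testing a step on the segment from the iterate to a minimizer is a technique of Nesterov [6, Theorem 4]. The closest argument is Mairal's Euclidean one [7, Lemma 2.1 and Proposition 2.2]. It requires the model to majorize the objective at the new iterate, which may fail here, and it ends with a nonlinear recursion. We avoid the recursion by fixing the weights in advance, as in the analysis of conditional gradient methods [8]. The variable kernel theory of Bùi and Combettes [9] assumes summable relative increases of the kernels. No condition linking successive parameters is needed below.

## 2. Mathematical toolbox

The Bregman distance of a convex Gâteaux differentiable function $\phi:X\to\mathbb R$ is

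$$D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle=\int_0^1\langle\nabla\phi(x+s(y-x))-\nabla\phi(x),y-x\rangle\,ds.$$

We write $D$ for the distance of $\frac12\|\cdot\|^2$, whose gradient is $J$. The definition gives $D(y,x)\ge\frac12(\|x\|-\|y\|)^2$. Condition (B) makes $J$ Lipschitz with constant $1/c$. Hence the integral formula gives

$$
\begin{aligned}
0\le D_g(y,x)&\le\tfrac L2\|y-x\|^2,\\
D(y,x)&\ge\tfrac c2\|y-x\|^2\quad\text{under (A)},\\
D(y,x)&\le\tfrac1{2c}\|y-x\|^2\quad\text{under (B)}.
\end{aligned}\tag{2.1}
$$

## 3. Main results

**Algorithm 3.1** ([3]). Choose $x_0\in X$, $t_n>0$ and $\lambda_n\ge0$, and put $s_n=t_n-\lambda_n$. Determine $x_{n+1}$ from (1.2), that is, from

$$J(x_n)-J(x_{n+1})-s_n\nabla g(x_n)-\lambda_n\nabla g(x_{n+1})\in t_n\partial f(x_{n+1}). \tag{3.1}$$

**Remark 3.1.** Inclusion (3.1) says that $-J(x_{n+1})\in\partial F_n(x_{n+1})$ for the convex function

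$$F_n=t_nf+\lambda_ng-\langle J(x_n)-s_n\nabla g(x_n),\cdot\,\rangle.$$

Thus $x_{n+1}$ exists, and is the unique minimizer of the coercive strictly convex function $F_n+\frac12\|\cdot\|^2$. A step with $t_n=0$ would leave $x_n$ unchanged, so nothing is lost by taking $t_n>0$.

Fix $\bar x\in\mathrm{Sol}(P)$ and set

$$\mu_n=\Phi(x_n)-\Phi^*,\qquad T_n=\sum_{i=0}^{n-1}t_i,\qquad E_n(y)=D(y,x_n)-s_nD_g(y,x_n).$$

Note that $\mu_n$ is finite for $n\ge1$. In this section $\{x_n\}$ is always generated by Algorithm 3.1.

**Proposition 3.1.** *For every $y\in\operatorname{dom}f$,*

$$t_n\big(\Phi(x_{n+1})-\Phi(y)\big)\le E_n(y)-E_n(x_{n+1})-D(y,x_{n+1}). \tag{3.2}$$

*Proof.* The subgradient inequality for $-J(x_{n+1})\in\partial F_n(x_{n+1})$ can be written as

$$F_n(x_{n+1})+\tfrac12\|x_{n+1}\|^2+D(y,x_{n+1})\le F_n(y)+\tfrac12\|y\|^2.$$

The functions $F_n+\frac12\|\cdot\|^2$ and $t_n\Phi+E_n$ differ by a constant, so this is (3.2). □

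The next proposition is the main result.

**Proposition 3.2.** *Assume (A), (B) and $L|t_n-\lambda_n|\le\eta<2c$ for all $n$. Put $K=\frac1c+\eta+\frac{c^2}{2c-\eta}$. Then*

$$\Phi(x_n)-\Phi^*\le\frac{2K}{T_n}\max_{0\le i<n}\|x_i-\bar x\|^2,\qquad n\ge1. \tag{3.3}$$

*In particular, if $\{x_n\}$ is bounded and $\inf_nt_n>0$, then $\Phi(x_n)-\Phi^*=O(1/n)$ and every weak accumulation point of $\{x_n\}$ lies in $\mathrm{Sol}(P)$.*

*Proof.* Let $r=\|y-x_n\|$ and $d=\|x_{n+1}-x_n\|$. Then $\|y-x_{n+1}\|^2\ge(d-r)^2\ge d^2-2dr$, so (3.2) and (2.1) give

$$
\begin{aligned}
2t_n\big(\Phi(x_{n+1})-\Phi(y)\big)&\le(\tfrac1c+\eta)r^2-(c-\eta)d^2-c(d^2-2dr)\\
&=(\tfrac1c+\eta)r^2+2cdr-(2c-\eta)d^2\le Kr^2.
\end{aligned}
$$

Take $y=(1-\theta)x_n+\theta\bar x$ with $\theta=1-T_n^2/T_{n+1}^2\le2t_n/T_{n+1}$. Then $r=\theta\|x_n-\bar x\|$, and $\Phi(y)-\Phi^*\le(1-\theta)\mu_n$ by convexity. Therefore

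$$T_{n+1}^2\mu_{n+1}\le T_n^2\mu_n+2Kt_n\|x_n-\bar x\|^2.$$

For $n=0$ we have $y=\bar x$, and the term $T_0^2\mu_0$ is absent. Summing gives (3.3). The assertion on accumulation points follows from the weak lower semicontinuity of $\Phi$. □

For small nonnegative $s_n$, inequality (3.2) telescopes directly, in the standard way [5, 10]. Neither (B) nor boundedness has to be assumed.

**Proposition 3.3.** *Assume that $s_n\ge0$ and $s_nD_g\le D$ for all $n$. This holds if $\lambda_n=t_n$, and also if (A) holds and $0\le Ls_n\le c$. Then $\{x_n\}$ is bounded and*

$$\Phi(x_n)-\Phi(y)\le\frac{D(y,x_0)}{T_n},\qquad y\in\operatorname{dom}f,\ n\ge1. \tag{3.4}$$

*Proof.* Here $0\le E_n\le D(\cdot,x_n)$, so (3.2) yields

$$t_n\big(\Phi(x_{n+1})-\Phi(y)\big)\le D(y,x_n)-D(y,x_{n+1}). \tag{3.5}$$

The choice $y=x_n$ shows that $\Phi(x_n)$ is nonincreasing. Summing (3.5) then gives (3.4). The choice $y=\bar x$ shows that $D(\bar x,x_n)$ is nonincreasing, so $\{x_n\}$ is bounded. □

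There is also a square root estimate in [3, Proposition 3.7]. Unlike the $O(1/n)$ estimate, it remains true for unbounded iterates.

**Proposition 3.4.** *Assume (A) and $L|t_n-\lambda_n|\le c$ for all $n$. Then*

$$\Phi(x_n)-\Phi^*\le(C/T_n)^{1/2},\qquad n\ge1,$$

*where $C=t_0\mu_1^2+2\mu_1D(\bar x,x_1)$.*

*Proof.* Let $n\ge1$, $a_n=D(\bar x,x_n)$ and $\Delta_n=\mu_n-\mu_{n+1}$. We claim that $\Delta_n\ge0$ and

$$t_n\mu_{n+1}+a_{n+1}\le a_n+\sqrt{2a_nt_n\Delta_n}. \tag{3.6}$$

If $s_n\ge0$, this follows from (3.5). If $s_n<0$, then (3.2) with $y=x_n$ gives $c\|x_{n+1}-x_n\|^2\le t_n\Delta_n$. Put $w=\nabla g(x_{n+1})-\nabla g(x_n)$. By (3.1), $J(x_n)-J(x_{n+1})+s_nw\in t_n\partial\Phi(x_{n+1})$. Since $s_n\langle w,x_{n+1}-x_n\rangle\le0$, we obtain

$$
\begin{aligned}
t_n\mu_{n+1}&\le\langle J(x_n)-J(x_{n+1}),x_{n+1}-\bar x\rangle+s_n\langle w,x_n-\bar x\rangle\\
&\le a_n-a_{n+1}-D(x_{n+1},x_n)+c\|x_{n+1}-x_n\|\,\|x_n-\bar x\|.
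\end{aligned}
$$

As $c\|x_n-\bar x\|^2\le2a_n$, the claim follows.

Multiply (3.6) by $\mu_{n+1}$ and use $\mu_{n+1}\sqrt{2a_nt_n\Delta_n}\le\frac12t_n\mu_{n+1}^2+a_n\Delta_n$. This gives

$$\tfrac12t_n\mu_{n+1}^2\le a_n\mu_n-a_{n+1}\mu_{n+1}.$$

Summing, we conclude that $T_n\mu_n^2\le\sum_{i<n}t_i\mu_{i+1}^2\le C$. □

**Remark 3.2.** The five rate statements of [3] are obtained as follows. We may discard finitely many iterates when proving boundedness or an $O(1/n)$ estimate.

(i) In [3, Proposition 3.2], $(t_n,\lambda_n)$ lies in the compact triangle $t,\lambda\ge0$, $t+2\lambda\le2c/L$. On this triangle $L|t-\lambda|<2c$, except at $(2c/L,0)$. So Proposition 3.2 gives all its conclusions whenever that corner is not a cluster point of the parameters.

(ii) In [3, Proposition 3.7], the $O(1/n)$ estimate for bounded iterates follows from Proposition 3.2. The square root estimate follows from Proposition 3.4. The sum there is printed as $\sum_{i=1}^nt_i$, which is comparable to $T_n$ for bounded stepsizes. In general it must be read as $T_n$, because $x_n$ does not depend on $t_n$, and $t_n=\lambda_n$ may be arbitrarily large.

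(iii) In [3, Proposition 3.8], $\lambda_n=t_n\ge\bar t>0$. In [3, Proposition 3.9], (A) holds, $0<\bar t\le t_n<c/L$ and $\sum\lambda_n<\infty$, so $0\le Ls_n<c$ eventually. In both cases Proposition 3.3 gives $\mu_n=O(1/n)$. This improves their $O((\ln n)^{-1/2})$ rate and their best-iterate $O(n^{-1/2})$ rate, respectively.

(iv) In [3, Proposition 3.6], (A) holds, $\lambda\le\lambda_n\le t_n\le t$ and $L(t-\lambda)<c$. Its constants are finite only for $\lambda>0$, and then Proposition 3.3 gives $\mu_n=O(1/n)$. The bound stated there is $\varphi(\mu_n)=O(1/n)$, where $\varphi(s)=\delta_X(C'h_X^{-1}(C''s))$, $h_X(\tau)=\rho_X(\tau)/\tau$ and $C',C''>0$. In dimension at least two, the moduli of convexity and smoothness satisfy $\delta_X(\epsilon)\le\epsilon^2/4$ and $\rho_X(\tau)\ge\sqrt{1+\tau^2}-1$ [11, Section 1.e]. Hence $\varphi(s)=O(s^2)$ as $s\to0$, and that bound follows.

## 4. Counterexamples

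Nothing above depends on this section. It shows that neither of the two corrections can be omitted.

**Example 4.1.** Let $X=\mathbb R$, $f=0$ and $g(x)=x^2/2$, so that $c=L=1$. With $t_n=2$, $\lambda_n=0$ and $x_0=1$ we get $x_n=(-1)^n$. The printed hypotheses of [3, Proposition 3.2] hold, but $\mu_n=1/2$ for all $n$.

**Example 4.2.** We construct an instance satisfying (A) and (B) in which

$$t_n=\tfrac14,\qquad \sup_nL|t_n-\lambda_n|<c,\qquad\limsup_{n\to\infty}n\mu_n=\infty.$$

Let $(H,|\cdot|)$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots,z_1,z_2,\dots$. The space $X$ will be $H$ with an equivalent norm, paired with its dual by the inner product. For $k\ge1$ put

$$\delta_k=(k!)^{-3},\qquad u_k=e_0+ke_k,\qquad p_k=\sum_{i=1}^{k-1}u_i,\qquad v_k=4\sum_{i=1}^{k-1}e_i,$$

$$\nu_k=|v_k|=4\sqrt{k-1},\qquad b_k=\nu_kz_k,\qquad w_k=v_k+b_k,\qquad\xi_k=4\delta_k(w_k-u_k).$$

From now on $j,k\ge N$, where $N$ is sufficiently large.

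*The iterates.* Stage $k$ consists of the points $x_{k,i}$, $0\le i\le1/\delta_k$, where

$$y_{k,i}=p_k+i\delta_ku_k,\qquad x_{k,i}=\begin{cases}y_{k,i},&i\text{ even},\\ y_{k,i}+\delta_k(9b_k-v_k),&i\text{ odd}.\end{cases}$$

Each stage ends where the next begins. Joining the stages gives a sequence $\{x_n\}$ with $x_0=p_N$, in which $n$ and $i$ have the same parity. We shall arrange that

$$\xi_k\in\partial f(x_{k,i}),\qquad\big(J(x_{k,i}),\nabla g(x_{k,i})\big)=\begin{cases}(y_{k,i},\,0),&i\text{ even},\\(y_{k,i}-\delta_kw_k,\,4\delta_kw_k),&i\text{ odd}.\end{cases} \tag{4.1}$$

Take $t_n=\frac14$, with $\lambda_n=0$ for even $n$ and $\lambda_n=\frac34$ for odd $n$. By (4.1), the left side of (3.1) equals $\delta_k(w_k-u_k)=\xi_k/4$ at every step of stage $k$. So $\{x_n\}$ will be generated by Algorithm 3.1.

*The function $g$.* Let

$$\Omega=\{x:\langle w_j,x-p_j\rangle\le0\text{ for all }j\},\qquad g(x)=\tfrac12|x-P_\Omega x|^2,$$

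where $P_\Omega$ is the Hilbert projection. Then $g$ is convex and $\nabla g=I-P_\Omega$ is $1$-Lipschitz for $|\cdot|$. The product $\langle w_j,u_i\rangle$ is positive for $i<j$ and zero for $i\ge j$. Hence $\Omega$ contains $0$ and every $y_{k,i}$, and the $k$th constraint is active at $y_{k,i}$.

Moreover $\langle w_j,b_k-v_k\rangle\le0$, with equality for $j=k$. So for odd $i$ the point

$$x_{k,i}-4\delta_kw_k=y_{k,i}+5\delta_k(b_k-v_k)$$

lies in $\Omega$ with the $k$th constraint active. It is therefore $P_\Omega x_{k,i}$. This proves (4.1) for $\nabla g$.

*The function $f$.* Put

$$\gamma_k=\sum_{j\ge k}4\delta_j(j^2+1),\qquad\ell_k(x)=\gamma_k+\langle\xi_k,x-p_k\rangle,\qquad f=\max\Big\{0,\sup_k\ell_k\Big\}.$$

Since $\gamma_k\sim4\delta_kk^2$, we have $\ell_k(0)=\gamma_k-4\delta_k(2k-1)(k-1)<0$. Thus $f$ is proper, convex and lower semicontinuous, and $\Phi^*=\Phi(0)=0$.

On the polygonal path $p_N,p_{N+1},\dots$, let $\ell$ equal $\ell_k$ on the edge $[p_k,p_{k+1}]$. It is continuous and positive, because $\ell_k(p_{k+1})=\gamma_{k+1}$. The slopes on the $k$th edge satisfy

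$$\langle\xi_j,u_k\rangle=-4\delta_j\le-4\delta_k(k^2+1)=\langle\xi_k,u_k\rangle\quad(j<k),\qquad\langle\xi_j,u_k\rangle>0\quad(j>k).$$

So $\ell_j-\ell$ is nondecreasing before the $j$th edge, zero on it and nonincreasing after it. Hence $f=\ell_k$ at every $y_{k,i}$.

The product $\langle w_j-u_j,9b_k-v_k\rangle$ equals $16-12j$ for $j<k$, $8\nu_k^2$ for $j=k$, and $-\nu_k^2$ for $j>k$. The displacement at odd points therefore raises $\ell_k$ and lowers every other $\ell_j$. Thus $f=\ell_k$ at every $x_{k,i}$, which proves (4.1) for $\partial f$.

*The norm.* Fix a smooth function $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. With $\rho_k=k\delta_k$, set

$$B_k(\beta,\zeta)=5\delta_k\nu_k(2\zeta-9\delta_k\nu_k)\,\chi(\zeta/\rho_k)\sum_{\substack{0<i<1/\delta_k\\ i\text{ odd}}}\chi(\beta/\rho_k-i).$$

This function is supported in the disc of radius $2k$. It and its first two derivatives are uniformly $O(\nu_k/k)=O(k^{-1/2})$. Define

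$$\psi_k(x)=\tau^2B_k(\beta/\tau,\zeta/\tau),\qquad\tau=\frac{\langle x,e_{k-1}\rangle}{k-1-4\delta_k},\quad\beta=\langle x,e_k\rangle,\quad\zeta=\langle x,z_k\rangle,$$

with $\psi_k(x)=0$ if $\tau=0$. As a function of $(\tau,\beta,\zeta)$, it is even, homogeneous of degree two and smooth away from the origin. With $q=(\beta,\zeta)/\tau$, its second derivatives involving $\tau$ zero, one and two times are

$$B_k''(q),\qquad B_k'(q)-B_k''(q)q,\qquad2B_k(q)-2B_k'(q)q+B_k''(q)(q,q).$$

Since $|q|\le2k$ on the support and $|\nabla\tau|=O(1/k)$, the gradient $\nabla\psi_k$ is $O(k^{-1/2})$-Lipschitz on $H$. Each coordinate enters at most two of the $\psi_k$. Hence $\psi=\sum_k\psi_k$ has an $O(N^{-1/2})$-Lipschitz gradient.

It follows that $\frac12|x|^2-\psi(x)$ is even, homogeneous of degree two and strongly convex. It therefore equals $\frac12\|x\|^2$ for an equivalent smooth, strictly convex norm, and $J=I-\nabla\psi$. As $N\to\infty$, the constants $c$ in (A), (B) and $L$ can be taken arbitrarily close to $1$. In particular, $L|t_n-\lambda_n|\le L/2<c$.

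At an odd point of stage $k$ we have $(\tau,\beta,\zeta)=(1,i\rho_k,9\delta_k\nu_k)$. Near that point $\psi_k=5\delta_k\nu_k(2\zeta\tau-9\delta_k\nu_k\tau^2)$, so $\nabla\psi_k=10\delta_kb_k$ at the point.

At every other iterate $\nabla\psi_k=0$. This is clear if $\tau=0$. Otherwise the ratio $\beta/(\tau\rho_k)$ is

- zero in earlier stages;
- within $4/(k-1)$ of an even integer at the even points of stage $k$;
- at least $1/\delta_k-4/(k-1)$ in later stages.

In each case $\psi_k$ vanishes near the iterate. This proves (4.1) for $J$.

*Failure of the rate.* At the midpoint $x_n=p_k+u_k/2$ of stage $k$ we have $n\ge1/(2\delta_k)$ and $\mu_n=\ell_k(x_n)\ge2\delta_k(k^2+1)$. Hence $n\mu_n\ge k^2$. So the $O(1/n)$ assertion of [3, Proposition 3.7] is false without the boundedness used in its proof.
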